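# Nearly Cubic Sample Complexity of Direct Learning for Input-Constrained Safe Control with Convex Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many samples are needed to learn a safe linear gain when the number of inputs $m$ is much larger than the number of states $n$. We assume that the prior knowledge is a constrained matrix zonotope, that each of its models admits a safe gain within given input limits, and that the state can be reset between samples. The learner may lose $\epsilon$ in the contraction factor, and the disturbance is below a threshold polynomial in $\epsilon$ and $1/n$. For polynomially scaled systems, we obtain bounds that depend neither on $m$ nor on the number of generators of the prior. If the learned gain may exceed the input limits, $3n$ samples suffice with high probability. If it must respect them, $O(n^3\log(n/\epsilon))$ samples suffice. The cubic order is necessary: on an instance with exponentially many inputs and inverse-polynomial accuracy and disturbance, every randomized learner needs $\Omega(n^3)$ samples. Polynomial bounds in $n$ fail if either convexity of the prior or adaptivity of the experiment is dropped.

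## I. Introduction

A data-driven controller can be computed indirectly, from an identified model, or directly, by writing the closed loop as a linear combination of recorded samples [2], [3]. For safe control, the direct route gives linear programs that make a polytope robustly invariant [4]. Modares, Kiumarsi and Modares [1] add prior knowledge in the form of a constrained matrix zonotope. They use it, after the data are collected, to discard closed loops that the prior cannot explain.

The closed-loop matrix is $n\times n$ for any number of inputs. Accordingly, [1] asks only for $T\ge n+1$ samples with full-rank state data, whereas identification needs $n+m$. That assumption makes the design problem well defined, but it does not make it feasible. This raises a question: *can prior knowledge guarantee a safe gain from a number of samples that does not depend on $m$, and how many samples does it take?*

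The guarantees we know of grow with $m$. Online identification takes $n+m$ noise-free samples [5], and so does deciding stabilizability from experiments fixed in advance [6]. With stabilizability as prior knowledge, the online experiment of [7] takes $m$ samples plus the dimension of a reachable subspace, and this is optimal for certain initial states. Predetermined trajectories from the origin that support robust stabilization of every controllable plant take at least $mn+1$ steps [8].

This paper answers the question by using the prior to choose the experiments. We assume that every model in the prior admits a safe gain within the input limits, that the state can be reset, and that the disturbance is below an explicit threshold independent of $m$. Then $3n$ samples suffice with high probability if only the experiments must obey the limits (Theorem 1). If the learned gain must obey them too, $n^3$ samples suffice up to a logarithmic factor (Theorem 2). No bound that is uniform in $m$ can be of lower order than $n^3$ (Theorem 3). Theorem 4 shows that convexity and adaptivity are both needed.

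Several tools are borrowed. The minimax step is Blackwell's [9], and a related use of convex uncertainty links gain scheduling to robust stabilization in continuous time [10]. The determinant potential is standard in linear bandits [11]. Building a mixture by cutting planes in the dual space follows [12]. The lower bound combines Nemirovski's chain of hidden vectors [13] with the orthogonal-vector idea of Marsden et al. [14]. The closest lower bounds are those of [15], for deterministic algorithms that read one coordinate or one inner product of a separating hyperplane per query. They do not cover our setting, where one sample superposes many such queries and the learner may randomize.

**Notations and Definitions.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbb B$ is the Euclidean unit ball. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The norms $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise. We write $\sigma_i(X)$ for the $i$-th largest singular value, $[X;Y]$ for vertical stacking, and $e_i$ for the coordinate vectors.

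**Definition 1 (Constrained matrix zonotope).** A constrained matrix zonotope with $s$ generators is a set
$$\Big\{C+\sum_{i=1}^s\zeta_iG_i:\ |\zeta|_\infty\le1,\ E\zeta=f\Big\}.$$

Every bounded polyhedron of matrices has this form [16].

**Lemma 1** [17]. A closed halfspace that contains the centroid of a convex body contains at least the fraction $1/e$ of its volume. ∎

**Lemma 2.** Let $g$ be uniform on the unit sphere of $\mathbb R^d$. Let $\Pi$ be an orthogonal projection of rank $\ell$, where $\ell=1$ or $\ell\le d-2$. Then $\Pr(\|\Pi g\|\le r)\le(r\sqrt d)^\ell$. Moreover, $\Pr(|e_1^\top g|>1/2)\le2e^{-d/8}$.

*Proof:* For $\ell\le d-2$, the density of $\Pi g$ is at most $\pi^{-\ell/2}\Gamma(d/2)/\Gamma((d-\ell)/2)\le(d/2\pi)^{\ell/2}$. Integrate this bound over a cube of side $2r$. The case $\ell=1$, $d\le2$ is immediate. The last claim is the spherical cap bound [18]. ∎

## II. Problem Formulation

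Consider the system
$$x^+=A^*x+B^*u+w,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad w\in\mathcal Z_w.\tag{1}$$

**Assumption 1.** The matrix $[A^*\ B^*]$ belongs to a known constrained matrix zonotope $\mathcal M_{prior}$.

**Assumption 2.** The safe set $\mathcal S=\{x:H_sx\le h_s\}$ satisfies $\mathbb B\subseteq\mathcal S\subseteq\kappa\mathbb B$. The input set $\mathcal U$ is a polytope containing the origin. The disturbance set satisfies $\mathcal Z_w\subseteq\delta\mathbb B$, with $0<\delta\le1$. For some $R\ge1$, we have $\|Ax+Bu\|\le R$ whenever $[A\ B]\in\mathcal M_{prior}$, $x\in\mathbb B$ and $u\in\mathcal U$.

The contraction factor of a closed-loop matrix $F$ is
$$\rho(F)=\min\{r\ge0:F\mathcal S\subseteq r\mathcal S\}.$$
It is subadditive, and $\rho(F)\le\kappa\|F\|$. Fix $\lambda\in(0,1)$ and define the compact convex sets
$$\mathcal C=\{F:\rho(F)\le\lambda\},\qquad \mathcal K=\{K:K\mathcal S\subseteq\mathcal U\}.$$
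By Farkas' lemma, $F\in\mathcal C$ if and only if some $P\ge0$ satisfies $PH_s=H_sF$ and $Ph_s\le\lambda h_s$. The set $\mathcal K$ has a similar description.

**Assumption 3.** For every $[A\ B]\in\mathcal M_{prior}$, there is a $K\in\mathcal K$ with $A+BK\in\mathcal C$.

The gain in Assumption 3 may depend on the model. No common safe gain is assumed, and neither is controllability.

Data are collected in one-step experiments, as in [6]. At step $t$, the learner chooses $(x_t,u_t)\in\mathcal S\times\mathcal U$, using earlier samples and private randomness, and observes $x_t^+$. The disturbance $w_t$ may depend on the plant and on all choices up to and including step $t$. The states, inputs and successors are the columns of $X_0$, $U_0$ and $X_1$. A model $[A\ B]$ is *consistent* if all columns of $W=X_1-AX_0-BU_0$ lie in $\mathcal Z_w$.

**Problem 1: Safe control design.** Given $\epsilon\in(0,1)$, learn $K$ such that $\rho(A^*+B^*K)\le\lambda+\epsilon$.

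**Problem 2: Input-constrained safe control design.** Solve Problem 1 with $K\in\mathcal K$.

A learner *solves a problem with $T$ samples* if it takes at most $T$ samples and succeeds with probability at least $2/3$, for every plant in the prior and every disturbance rule.

Since $\mathcal Z_w\subseteq\delta\mathcal S$, a solution makes $\mathcal S$ robustly invariant whenever $\lambda+\epsilon+\delta\le1$. Assumption 3 is necessary up to the margin: if Problem 2 can be solved at all, then it holds with $\lambda+\epsilon$ in place of $\lambda$.

## III. Experiment Design Using Prior Knowledge

The prior need not provide a gain that puts the closed loop in $\mathcal C$. It does provide one for each halfspace that contains $\mathcal C$. Let $\psi(Z)=\max_{F\in\mathcal C}\langle Z,F\rangle$.

**Lemma 3.** Under Assumptions 1–3, for every $Z\in\mathbb R^{n\times n}$ there is a gain $K_Z\in\mathcal K$ such that
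$$\langle Z,A+BK_Z\rangle\le\psi(Z)\qquad\text{for all }[A\ B]\in\mathcal M_{prior}.\tag{2}$$
It can be computed from the prior by a linear program.

*Proof:* The function $\langle Z,A+BK\rangle$ is affine in $K$ and affine in $[A\ B]$, and both variables range over compact convex sets. By the minimax theorem and Assumption 3,
$$\min_{K}\max_{[A\ B]}\langle Z,A+BK\rangle=\max_{[A\ B]}\min_K\langle Z,A+BK\rangle\le\psi(Z).$$
Write the prior as in Definition 1, and set $a_i(K)=\langle Z,G_i[I;K]\rangle$. Dualizing the maximum over $\zeta$ shows that $K_Z$ is obtained from
$$\min_{K\in\mathcal K,\ y}\ \langle Z,C[I;K]\rangle+f^\top y+|a(K)-E^\top y|_1.\qquad\blacksquare$$

**Remark 1.** This is the only place where the designs below use the prior, apart from the bound $R$. Their final gains have the direct form $K=U_0G_K$ with $X_0G_K=I$, and they are valid for all consistent models.

## IV. Robust Safe Control Design

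We first treat Problem 1. Take the $n$ samples $(e_i,0)$. Then, for $t=n,n+1,\dots$, solve the quadratic program
$$J_t=\min_{F\in\mathcal C}\phi_t(F),\qquad \phi_t(F)=\min_{X_0G=I}\ \|G\|_F^2+\delta^{-2}\|F-X_1G\|_F^2,\tag{3}$$
and let $(F_t,G_K)$ be a minimizer.

- If $\kappa^2\delta^2(t+1)J_t\le\epsilon^2$, return $K=U_0G_K$.
- Otherwise, set $Z=-\nabla\phi_t(F_t)$, draw $x$ uniformly from the unit sphere, and take the sample $(x,K_Zx)$.

**Theorem 1.** Under Assumptions 1–3, any gain returned by this procedure satisfies $\rho(A+BK)\le\lambda+\epsilon$ for every consistent model. For $N>n$, the probability that the procedure takes an $N$-th sample is at most
$$\Big(\frac{5N^2R^2}{n^2\delta^2}\Big)^{n/4}\Big(\frac{32nN\kappa^2\delta^2}{\epsilon^2}\Big)^{(N-n)/4}.\tag{4}$$
In particular, if $\delta\le\epsilon^2/(2600Rn^2\kappa^2)$, it stops with fewer than $3n$ samples with probability at least $1-2^{-n}$.

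*Proof:* Put $\Delta=(F_t-X_1G_K)/\delta$. For a consistent model,
$$A+BK=(X_1-W)G_K=F_t-[W\ \ \delta I]\,[G_K;\Delta].$$
We have $\|[W\ \ \delta I]\|\le\delta\sqrt{t+1}$ and $\|[G_K;\Delta]\|_F^2=J_t$. Hence $\rho(A+BK)\le\lambda+\kappa\delta\sqrt{(t+1)J_t}$, which proves the first claim.

To bound the stopping time, define
$$D_t=\begin{bmatrix}X_0&0\\X_1&\delta I\end{bmatrix},\qquad V_t=D_tD_t^\top\succ0.$$
The inner problem in (3) is a minimum-norm problem for $D_t$, so $\phi_t(F)=\|V_t^{-1/2}[I;F]\|_F^2$.

Suppose that the procedure continues at time $t<N$, and let $F^*=A^*+B^*K_Z$. Optimality of $F_t$ gives $\psi(Z)=\langle Z,F_t\rangle$. By convexity and (2),
$$\phi_t(F^*)\ge\phi_t(F_t)-\langle Z,F^*-F_t\rangle\ge J_t>\frac{\epsilon^2}{\kappa^2\delta^2N}.\tag{5}$$

Let $M=V_t^{-1/2}[I;F^*]$. The new sample adds the column $z=[I;F^*]x+[0;w]$ to $D_t$. Since $[0;w]=D_t[0;w/\delta]$, we have $\|V_t^{-1/2}[0;w]\|\le1$. Therefore, for every disturbance,
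$$\frac{\det V_{t+1}}{\det V_t}=1+\|V_t^{-1/2}z\|^2\ge\tfrac12\|Mx\|^2.$$

The ratio $\|Mx\|^2/\|M\|_F^2$ is a convex combination of the squared coordinates of $x$ in an orthonormal basis. Jensen's inequality and Lemma 2 give
$$\mathbb E\|Mx\|^{-1/2}\le\|M\|_F^{-1/2}\,\mathbb E|e_1^\top x|^{-1/2}\le2n^{1/4}\|M\|_F^{-1/2}.$$
By (5), the conditional expectation of $(\det V_{t+1}/\det V_t)^{-1/4}$ is thus at most $q^{1/4}$, where $q=32nN\kappa^2\delta^2/\epsilon^2$. Let $\mathcal E$ be the event that an $N$-th sample is taken. Iterating gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(\det V_N/\det V_n)^{-1/4}\big]\le q^{(N-n)/4}.$$

We have $\det V_n=\delta^{2n}$. The sampled states have norm $1$, and their successors have norm at most $2R$. Fischer's inequality and the arithmetic–geometric mean inequality give
$$\det V_N\le(N/n)^n(\delta^2+4NR^2/n)^n\le(5N^2R^2/n^2)^n.$$
This proves (4). For $N=3n$, the bound (4) is at most $(644Rn^2\kappa^2\delta/\epsilon^2)^{n/2}\le2^{-n}$. ∎

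**Remark 2.** For $N=2n+1$, the bound (4) is $O(\sqrt\delta)$, with a constant independent of $m$ and $s$. So $2n$ samples suffice for small disturbances. Without disturbances, generic experiments achieve this count too. The content of Theorem 1 is that the tolerable disturbance does not shrink as $m$ grows.

We now treat Problem 2. To respect the input limits, the gain is built as a convex combination of tested gains. Let $\alpha=\epsilon/(3\kappa)$ and $\Omega_0=\{Z:\|Z\|_F\le1\}$. Round $k=1,2,\dots$ has three steps.

1. Let $Z_k$ be the centroid of $\Omega_{k-1}$, and set $K_k=K_{Z_k}$. Take the $n$ samples $(e_i,K_ke_i)$, and let $\hat F_k$ be the matrix of their successors.
2. If some convex combination $\sum_{j\le k}p_j\hat F_j$ is within Frobenius distance $2\alpha$ of $\mathcal C$, return $K=\sum_jp_jK_j$.
3. Otherwise, set $f_k(Z)=\langle Z,\hat F_k\rangle-\psi(Z)$ and $\Omega_k=\{Z\in\Omega_{k-1}:f_k(Z)>\alpha\}$.

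**Theorem 2.** Let Assumptions 1–3 hold and let $\delta\le\epsilon/(3\kappa\sqrt n)$. This deterministic procedure stops after at most
$$3n^3\ln\big(11\sqrt n\,\kappa^2R/\epsilon\big)$$
samples. It returns $K\in\mathcal K$ with $\rho(A+BK)\le\lambda+\epsilon$ for every consistent model.

*Proof:* The returned gain lies in $\mathcal K$ by convexity, and it equals $U_0G_K$ for $G_K=[p_1I;\dots;p_kI]$. Every consistent model satisfies
$$\|\hat F_j-A-BK_j\|_F\le\sqrt n\,\delta\le\alpha.$$
Hence $A+BK$ is within distance $3\alpha$ of $\mathcal C$, and $\rho(A+BK)\le\lambda+3\alpha\kappa=\lambda+\epsilon$.

Suppose that round $k$ does not stop. By (2), $f_k(Z_k)\le\alpha$. Since $f_k$ is concave, $\Omega_k$ is a convex set that excludes the centroid of $\Omega_{k-1}$. Lemma 1 gives
$$\operatorname{vol}\Omega_k\le(1-1/e)^k\operatorname{vol}\Omega_0.$$

On the other hand, separating $\operatorname{conv}\{\hat F_1,\dots,\hat F_k\}$ from $\mathcal C$ gives $Z^*\in\Omega_0$ with $f_j(Z^*)>2\alpha$ for all $j\le k$. On $\Omega_0$ we have $f_j\ge-\Lambda$, where $\Lambda=\sqrt n(R+1+\kappa)$. Put $\tau=\alpha/(2\alpha+\Lambda)$. By concavity,
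$$(1-\tau)Z^*+\tau\Omega_0\subseteq\Omega_k.$$
Thus the next centroid exists, and $\tau^{n^2}\le(1-1/e)^k$. It follows that $k\le2.2\,n^2\ln(1/\tau)$, where $1/\tau\le11\sqrt n\,\kappa^2R/\epsilon$. Adding the final round and multiplying by $n$ samples per round proves the bound. ∎

## V. A Cubic Lower Bound

Theorem 2 spends $n$ samples on each of about $n^2$ cuts. We show that no learner can avoid this product.

Let $n$ be large and let $0<\delta\le\epsilon\le n^{-16}$. Set
$$\nu=\lfloor n/2\rfloor,\qquad d=\nu^2,\qquad \eta=16n^3\epsilon,\qquad\gamma=\eta/(2n).$$
Identify $\mathbb R^{\nu\times\nu}$ with $\mathbb R^d$, and let $\mathcal N$ be a $\gamma$-net of its unit sphere with at most $(3/\gamma)^d$ points. Each $v\in\mathcal N$ has its own input block $u_v\in\mathbb R^\nu$. With $\xi,\chi\in\mathbb R^\nu$, consider
$$\xi^+=(1+\lambda)\xi-\sum_vu_v+w_\xi,\qquad \chi^+=\lambda\chi+\sum_vB_vu_v+w_\chi.\tag{6}$$
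The state is $x=[\xi;\chi]$. For odd $n$, append one unactuated state with coefficient $\lambda$. Take
$$\mathcal S=[-1,1]^n,\qquad\mathcal U=\Big\{u:\sum_v|u_v|_\infty\le1\Big\},\qquad\mathcal Z_w=\frac{\delta}{\sqrt n}\,\mathcal S.$$
Only the matrices $B_v$ are unknown. The prior is the polytope
$$|B_v|_1\le n,\qquad\langle v,B_v\rangle\ge\gamma|B_v|_1,\qquad v\in\mathcal N.\tag{7}$$
Assumptions 1 and 2 hold with $\kappa=\sqrt n$ and $R=2n$.

To check Assumption 3, take any unit matrix $Z$ and a net point $v$ within $\gamma$ of it. Then $\langle Z,B_v\rangle\ge\gamma|B_v|_1-\gamma\|B_v\|_F\ge0$. By separation, $\sum_vp_vB_v=0$ for some probability vector $p$. The feedback $u_v=p_v\xi$ is admissible and gives the closed loop $\lambda I$.

The next lemma shows that every solution of Problem 2 is close to this form. For a gain $K$ with row blocks $K_v$, define $p_v=\mathbb E|K_vx|_\infty$, where $x$ is uniform on $\{\pm1\}^n$.

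**Lemma 4.** Let $K$ solve Problem 2 for a plant (6) with all $\|B_v\|_F\le2$. Then
$$1-\epsilon\le\sum_vp_v\le1,\qquad\Big\|\sum_vp_vB_v\Big\|_F\le2n^3\epsilon.$$

*Proof:* For $x\in\{\pm1\}^n$ and $i\le\nu$, admissibility gives $\sum_v|K_vx|_\infty\le1$. Contraction of the $i$-th state gives $\sum_vx_i(K_vx)_i\ge1-\epsilon$. These prove the first claim. They also show that
$$r_{v,i}(x)=|K_vx|_\infty-x_i(K_vx)_i\ge0,\qquad\sum_vr_{v,i}(x)\le\epsilon.$$

We have $(K_v)_{ii}=p_v-\mathbb E\,r_{v,i}$. For $j\ne i$, choose $k\le\nu$ different from both $i$ and $j$. Then $(K_v)_{ij}=\mathbb E[x_ix_j(r_{v,k}-r_{v,i})]$. Hence $\Delta_v=K_v-p_v[I\ \ 0]$ satisfies
$$\sum_v|(\Delta_v)_{ij}|\le2\epsilon\qquad\text{for all }i,j.$$
Each entry of $\sum_vB_v\Delta_v$ is therefore at most $4\nu\epsilon\le2n\epsilon$ in absolute value.

Put $M=\sum_vp_vB_v$. The closed-loop rows for $\chi$ are $[M\ \ \lambda I]+\sum_vB_v\Delta_v$, with a zero column appended to the first term if $n$ is odd. Each of these rows has $\ell_1$-norm at most $\lambda+\epsilon$. So each row of $M$ has $\ell_1$-norm at most $\epsilon+2n^2\epsilon$, and $\|M\|_F\le3\nu n^2\epsilon\le2n^3\epsilon$. ∎

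We next hide a chain of vectors in the plant. Let $\ell=\lfloor d/100\rfloor$, and let $g_1,\dots,g_{3\ell}$ be independent and uniform on the unit sphere of $\mathbb R^d$. Define the nested sets
$$\mathcal N_k=\{v\in\mathcal N:|\langle g_j,v\rangle|\le\eta\text{ for all }j\le k\},\qquad0\le k\le3\ell.$$
Fix $\beta>0$. For a measure $\mu$ on $\mathcal N$, let $k(\mu)$ be the least $k$ with $\mu(\mathcal N_k)\le\beta$, or $3\ell$ if there is none. The following lemma bounds the information needed to reach the end of the chain.

**Lemma 5.** Let $d\ge100$ and $d^6\eta\le1$. A deterministic procedure produces measures $\mu_1,\dots,\mu_{T+1}$ on $\mathcal N$, each of mass at most $1$. The measure $\mu_t$ is a function of the answers $a_1,\dots,a_{t-1}$. The answer $a_t$ lies in a fixed set of size $Q$, and it is a function of the earlier answers and of $g_1,\dots,g_{k(\mu_t)}$. Then
$$\Pr\big(\mu_{T+1}(\mathcal N_{3\ell})>\beta\big)\le0.02+Q^T\Big(\frac{T+1}\beta\Big)^{2\ell}(d^6\eta)^{\ell^2}.$$

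*Proof:* We extract many independent directions that are almost orthogonal to $g_1,\dots,g_\ell$, and then count answer strings.

*Step 1: Extraction.* For $\ell\le k<3\ell$, let $t_k$ be the first $t$ with $\mu_t(\mathcal N_k)>\beta$. All answers before $t_k$ depend only on $g_1,\dots,g_k$. Hence these vectors determine whether $t_k$ exists, and they determine $\mu_{t_k}$.

Given $g=(g_1,\dots,g_{3\ell})$, independently draw $v_k$ from $\mu_{t_k}$ conditioned on $\mathcal N_k$, whenever $t_k$ exists. The conditional law of $v_k$ does not involve $g_{k+1}$. By Lemma 2 and a union bound, with probability at least $1-2\ell/d\ge0.98$, every $v_k$ that exists satisfies
$$|\langle g_{k+1},v_k\rangle|\ge d^{-3/2}.\tag{8}$$

*Step 2: Linear independence.* Suppose that $\mu_{T+1}(\mathcal N_{3\ell})>\beta$, so that all $v_k$ exist, and that (8) holds. Put
$$Y=[v_\ell\ \cdots\ v_{3\ell-1}],\qquad M=[g_{\ell+1}\ \cdots\ g_{3\ell}]^\top Y.$$
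Since $v_k\in\mathcal N_k$, the entries of $M$ above the diagonal are at most $\eta$ in absolute value. The lower triangular part $M_0$, including the diagonal, has norm at most $d$. By (8),
$$d^{-3\ell}\le|\det M_0|\le d^\ell\sigma_\ell(M_0)^\ell.$$
Thus $\sigma_\ell(M_0)\ge d^{-4}$. Also $\|M-M_0\|\le2\ell\eta\le d^{-4}/2$. Consequently,
$$\sigma_\ell(Y)\ge\sigma_\ell(M)/\sqrt d\ge d^{-5}.\tag{9}$$

*Step 3: Counting.* Fix a matrix $Y$ with $2\ell$ columns from $\mathcal N$ that satisfies (9). Suppose that all its columns lie in $\mathcal N_\ell$. Then $\|Y^\top g_j\|\le\sqrt d\,\eta$ for each $j\le\ell$. So the projection of $g_j$ onto the top $\ell$ left singular vectors of $Y$ has norm at most $d^{11/2}\eta$. By Lemma 2 and independence, this happens with probability at most $(d^6\eta)^{\ell^2}$.

Each answer string $a$ determines a measure $\bar\mu_a=\sum_t\mu_t$ of mass at most $T+1$. Given $g$, the probability that Step 1 draws the fixed matrix $Y$ is at most
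$$\sum_a\beta^{-2\ell}\prod_k\bar\mu_a(v_k)\,\mathbf 1\{v_k\in\mathcal N_\ell\},$$
where the sum runs over all $Q^T$ strings. Only the indicators depend on $g$. Taking expectations and summing over all $Y$ that satisfy (9) gives the second term of the claimed bound. ∎

**Theorem 3.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\lambda\in(0,1)$ and $0<\delta\le\epsilon\le n^{-16}$. The instance (6)–(7) satisfies Assumptions 1–3 and has $m\le\exp(O(n^2\ln(1/\epsilon)))$ inputs. Every learner that solves Problem 2 on it with $T$ samples has
$$T\ge c\,n^3\,\frac{\ln(1/\epsilon)}{\ln(1/\delta)}-n.$$

*Proof:* The assumptions were checked above, and $m=\nu|\mathcal N|$. We may take $c\le1$ and assume $T\le n^3$.

*The plant.* Fix a unit matrix $\bar v$. Set $B_v=0$ for $v\in\mathcal N_{3\ell}$, and
$$B_v=\operatorname{sign}(\langle g_k,v\rangle)\,g_k-\tfrac\eta2\,\bar v\qquad\text{for }v\in\mathcal N_{k-1}\setminus\mathcal N_k.$$
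In the second case, $\|B_v\|_F\le2$, $|B_v|_1\le2\nu\le n$, and $\langle v,B_v\rangle\ge\eta/2=\gamma n$. Thus the plant satisfies (7).

*The disturbance.* Let $\beta=\delta/(3n)$. For a sample with input $u$, put $\mu(v)=|u_v|_\infty$. Let $a$ be the sum
$$\sum_{v\notin\mathcal N_{k(\mu)}}B_vu_v$$
rounded to a nearest point of $\beta\mathbb Z^\nu$. Choose $w_\chi=a-\sum_vB_vu_v$, and let the other disturbance components be zero.

The omitted terms either vanish or have total $\mu$-mass at most $\beta$. Since $\|B_vu_v\|\le2\sqrt\nu\,\mu(v)$, we get
$$|w|_\infty\le2\sqrt\nu\,\beta+\beta/2\le\delta/\sqrt n.$$
So the disturbance is admissible. The sample reveals only $a$, which is determined by $u$ and $g_1,\dots,g_{k(\mu)}$. The number of possible values of $a$ is
$$Q\le(4\sqrt\nu/\beta+2)^\nu\le\delta^{-n}.$$

*The output.* By averaging, fix the learner's randomness so that it succeeds with probability at least $2/3$ over $g$. Let $\mu_{T+1}(v)=p_v$ be the weights of its output, or zero if the output is not in $\mathcal K$.

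Let $\Pi$ project onto the orthogonal complement of $g_1,\dots,g_{3\ell}$. We have $\mathbb E(1-\|\Pi\bar v\|_F^2)=3\ell/d\le0.03$. Hence $\|\Pi\bar v\|_F\ge1/2$ with probability at least $0.96$. If this holds and the learner succeeds, Lemma 4 gives
$$2n^3\epsilon\ge\Big\|\Pi\sum_vp_vB_v\Big\|_F\ge\frac\eta4\sum_{v\notin\mathcal N_{3\ell}}p_v.$$
The last sum is therefore at most $1/2$, and $\mu_{T+1}(\mathcal N_{3\ell})\ge1/2-\epsilon>\beta$.

*The bound.* We have $(T+1)/\beta\le\delta^{-2}$ and $d^6\eta\le n^{15}\epsilon\le\epsilon^{1/16}$. Lemma 5 yields
$$\tfrac23-0.04\le0.02+\delta^{-(nT+4\ell)}\epsilon^{\ell^2/16}.$$
Taking logarithms gives
$$nT+4\ell+1\ge\frac{\ell^2}{16}\,\frac{\ln(1/\epsilon)}{\ln(1/\delta)}.$$
For large $n$, we have $n^2/1000\le\ell\le n^2/400$, and the claim follows. ∎

**Corollary 1.** Take $\epsilon=n^{-16}$ and $\delta=\epsilon^3$ in (6)–(7). For large $n$, Problem 1 is solved with $3n$ samples. On the same instance, Problem 2 needs $\Omega(n^3)$ samples and is solved with $O(n^3\ln n)$.

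*Proof:* With $\kappa=\sqrt n$ and $R=2n$, the hypotheses of Theorems 1–3 all hold. ∎

## VI. Examples

Three examples show what is lost when the prior is not convex or the experiment is not adaptive, and that the linear order in Theorem 1 is optimal. They concern Problem 1, so they also apply to Problem 2.

**Theorem 4.** Let $\lambda+\epsilon\le1$, $\mathcal S=[-1,1]^n$ and $\mathcal Z_w=(\delta/\sqrt n)\,\mathcal S$, with $0<\delta\le1$.

(a) For $n=1$ and every $m$, there is a nonconvex prior satisfying Assumptions 2 and 3, with $R=4$, for which Problem 1 needs at least $\delta m/6$ samples.

(b) There is an instance satisfying Assumptions 1–3, with $R=18n^{3/2}$, for which learners that choose all experiments in advance need at least $\delta e^{n/8}/(96n^{3/2})$ samples.

(c) There is an instance satisfying Assumptions 1–3, with $R$ polynomial in $n$, for which every learner needs at least $n$ samples.

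*Proof:* In each case we draw the plant at random and fix the learner's randomness by averaging.

(a) Let $\mathcal U=\{u:|u|_1\le2\}$. The prior consists of the $2m$ systems $x^+=2x\pm u_j+w$, each of which has an admissible deadbeat gain. Draw one of them uniformly, and let the disturbance cancel $\pm u_j$ whenever $|u_j|\le\delta$.

Run the learner on the answers $x^+=2x$. At most $2T/\delta$ indices $j$ ever have $|u_j|>\delta$. For any other index, this is the true run for both signs. The inequalities $|2+K_j|\le1$ and $|2-K_j|\le1$ cannot both hold. The success probability is therefore at most $1/2+T/(\delta m)$, which proves (a).

(b) Let $v$ range over a $1/(8\sqrt n)$-net of the unit sphere of $\mathbb R^n$, with one scalar input $u_v$ per point. Consider
$$x^+=2x+\sum_vb_vu_v+w,\qquad\mathcal U=\{u:|u|_1\le4n\},$$
with the prior $v^\top b_v\ge1$, $|b_v|_\infty\le4$. For every unit vector $z$, the nearest net point gives $z^\top b_v\ge1/2$. Thus $\operatorname{conv}\{b_v\}\supseteq\frac12\mathbb B$. Hence $BK=-2I$ for a gain whose columns have $\ell_1$-norm at most $4$, and Assumption 3 holds.

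Draw $y$ uniformly from the sphere and $\omega$ uniformly from $\{1,4\}$. Call $v$ *special* if $|y^\top v|>1/2$. Set $b_v=\omega v$ for special $v$, and otherwise set
$$b_v=\frac{v-(y^\top v)y}{1-(y^\top v)^2}.$$
This plant belongs to the prior.

By Lemma 2, the sum of $|u_v|$ over all samples and all special $v$ has expectation at most $8nTe^{-n/8}$. So it is at most $\delta/(4\sqrt n)$, except with probability at most $q=32n^{3/2}Te^{-n/8}/\delta$. When it is that small, the disturbance can cancel all special terms. The data, and hence the output $K$, then do not depend on $\omega$.

Since $y^\top b_v=0$ for the other $v$, the closed loop satisfies $F^\top y=2y+\omega k$, with $k$ independent of $\omega$. Success requires $|F^\top y|_1\le|y|_1$. This cannot hold for both values of $\omega$, because $6y=4(2y+k)-(2y+4k)$. The success probability is at most $1/2+q/2$, so $q\ge1/3$.

(c) Let $B=I$ be known, let the prior be $|A|_\infty\le100n$, and take $\mathcal U=100n^2\mathcal S$ and $w=0$. The gain $-A$ is admissible. Draw the entries of $A$ independently from the centered Gaussian law with variance $16$. The prior then holds with probability above $0.99$.

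After fewer than $n$ samples, some unit vector $z$ is orthogonal to all sampled states. Given the data, $Az$ is still Gaussian with covariance $16I$. Success requires $|e_1^\top(A+K)z|\le1$, which has probability at most $0.2$. ∎

## VII. Conclusion

When every model in a convex prior admits an admissible safe gain, the prior can steer the experiment so that the number of inputs drops out of the sample complexity. With state resets and polynomially small disturbances, the worst-case number of samples is linear in $n$ if the final gain is unrestricted. It is cubic in $n$, up to a logarithm, if the gain must respect the input limits. These counts improve on $n+m$ when $m>2n$ and when $m$ exceeds the bound of Theorem 2, respectively.

Three questions remain open: whether the logarithm in Theorem 2 is needed, whether the cubic lower bound holds with polynomially many inputs, and what can be achieved along a single trajectory without resets.
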